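# Fighting Bandits without a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient-based bandit algorithm samples from the gradient of a convex potential, evaluated at its estimate of the cumulative losses. The potential is normally tuned to the horizon or rescaled as time passes. We ask whether one fixed potential can serve every horizon. If it is fed the exact losses, none can. If it is fed bandit estimates and the adversary is oblivious, some can, because the estimation noise takes over the job of the learning rate. First, Tsallis regularization at a constant learning rate has polynomially sublinear regret exactly when its index is negative, and Pareto perturbation does exactly when its tail index is below one. Both reach $O(T^{4/5})$. Second, when each observed loss is rounded to a random sign, we find the best regret exponent over all potentials. For every number of arms it is $(\sqrt5-1)/2$.

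## 1 Introduction

In the adversarial *multi-armed bandit* problem, a learner repeatedly picks one of $N$ arms and sees the loss of that arm alone. Auer et al. (2002) showed that EXP3 has regret $O(\sqrt{TN\log N})$ over $T$ rounds, and Audibert and Bubeck (2009) removed the logarithm. Abernethy, Lee and Tewari (2015) placed these algorithms and their perturbation-based relatives in one template, the *Gradient-Based Prediction Algorithm* (GBPA). It keeps an unbiased estimate $\hat G$ of the cumulative losses and samples from $\nabla\Phi(\hat G)$, where $\Phi$ is a convex potential.

The template makes no reference to time, but its guarantees do. They have the form $A\eta+BT/\eta$, where $\eta$ is the scale of the potential, so they are linear in $T$ for any one potential. The standard remedy changes $\eta$ from round to round. This gives $O(\sqrt{TN})$ regret at all horizons, both for regularization (Zimmert and Seldin, 2021) and for perturbation (Honda et al., 2023; Lee et al., 2024). Methods such as regret matching (Hart and Mas-Colell, 2000) instead track the learner's own cumulative loss. Each remedy adds a state variable that acts as a clock.

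In this paper we ask what the template can do *with no clock at all*. With exact losses, an adversary can oscillate forever at a point where $\Phi$ is curved, and the regret is linear. With bandit feedback, an oblivious adversary does not know where $\hat G$ is.

That accumulated noise can replace tuning is known in the full-information setting, from random-walk perturbation (Devroye et al., 2013), dropout (van Erven et al., 2014) and Gaussian-perturbed exponential weights (Voitovych et al., 2026). The closest work is that of Li and Tewari (2018), who analyze sampled fictitious play through anti-concentration. In these papers the noise is injected independently of the learner's state. Our noise has variance governed by $1/\nabla\Phi(\hat G)$, so it is weakest near ties, where it is needed most. Martingales with state-dependent variance can concentrate far more than sums of independent variables (Gurel-Gurevich et al., 2014). Constant step sizes have also been studied in self-play (Bailey and Piliouras, 2019) and in stochastic bandits (Mei et al., 2024). We know of no earlier sublinear adversarial bound for a GBPA with a fixed potential.

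Our results hold for every fixed $N\ge2$.

1. With the usual importance-weighted estimate, a single heavy-tailed potential has regret $O(T^{4/5})$ at all horizons. Heavy tails are needed: EXP3, Tsallis entropies of index in $(0,1)$ and perturbations with finite mean all have regret $T^{1-o(1)}$ when their scale is fixed.
2. When observed losses are rounded to random signs, a single potential has regret $T^{\theta+o(1)}$, and no potential has regret $o(T^\theta)$. Here
$$\theta=\frac{\sqrt5-1}{2}=0.618\ldots,\qquad \theta+\theta^2=1 .$$

We do not determine the best exponent for the unrounded estimate.

## 2 Gradient-Based Prediction with a Fixed Potential

The adversary fixes $g_1,g_2,\ldots\in[-1,0]^N$ before play begins. As in Abernethy et al. (2015), we call these vectors losses, although larger values are better. Write $G_t=\sum_{s\le t}g_s$. The learner plays arms $i_1,i_2,\ldots$, and its worst-case expected regret is
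$$R(T)=\sup_{g_1,\dots,g_T}\Big(\max_i G_{T,i}-\mathbb E\sum_{t=1}^T g_{t,i_t}\Big).$$
Padding with zero vectors shows that $R$ is nondecreasing.

**Note on constants.** The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$, may depend on $N$, the potential and fixed exponents. They never depend on time or on the losses.

### 2.1 The Template

A *potential* is a differentiable convex function $\Phi:\mathbb R^N\to\mathbb R$ whose gradient $p(G)=\nabla\Phi(G)$ lies in the simplex $\Delta_N$ and has positive entries. We normalize $\Phi(0)=0$. A potential is *$(\gamma,C)$-differentially-consistent* if $\nabla^2_{ii}\Phi\le C(\nabla_i\Phi)^\gamma$ for all $i$ (Abernethy et al., 2015).

> **Framework 1: GBPA with a fixed potential $\Phi$.** Set $\hat G_0=0$. For $t=1,2,\ldots$:
>
> - **Sampling.** Draw $i_t$ from $p_t=p(\hat G_{t-1})$ and observe $g_{t,i_t}$.
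> - **Estimation.** Set $\hat g_t=Y_t\,e_{i_t}/p_{t,i_t}$. The *plain estimate* uses $Y_t=g_{t,i_t}$. The *sign estimate* draws $Y_t\in\{-1,1\}$ with mean $g_{t,i_t}+\frac12$.
> - **Update.** Set $\hat G_t=\hat G_{t-1}+\hat g_t$.

The plain estimate gives exactly the algorithm of Abernethy et al. (2015). The sign estimate combines two standard devices, randomized rounding (Agrawal and Goyal, 2012) and centering (Zimmert and Seldin, 2021). Its second moment does not depend on the current loss. Its mean is $g_t+\frac12\mathbf 1$, and this shift affects neither the regret nor the play, since $\Phi(G+s\mathbf 1)=\Phi(G)+s$.

Define the *lag* $d_i(G)=\max_jG_j-G_i$ and the *spread* $S(G)=\max_i d_i(G)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, let $|\cdot|$ be the Euclidean norm, and put $X_t=\Pi\hat G_t$. The spread is a seminorm, with $S(G)\asymp|\Pi G|$. If $\mathcal F_t$ denotes the history, both estimates satisfy
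$$\mathbb E[S(\hat g_t)\mid\mathcal F_{t-1}]\le N,\qquad\text{so}\qquad \mathbb E\,S(\hat G_t)\le Nt. \tag{1}$$

We use the following decomposition, in which $D_\Phi$ is the Bregman divergence.

**Lemma 2.1** (Abernethy et al., 2014, 2015)**.** *With either estimate, the expected regret is at most*
$$\underbrace{\mathbb E\big[\max_i\hat G_{T,i}-\Phi(\hat G_T)\big]}_{\text{underestimation penalty}}+\underbrace{\sum_{t=1}^T\mathbb E\,D_\Phi(\hat G_t,\hat G_{t-1})}_{\text{divergence penalty}} .$$

*Proof.* The expected regret equals $\max_i\mathbb E\hat G_{T,i}-\mathbb E\sum_t\langle p_t,\hat g_t\rangle$. Apply Jensen's inequality to the first term. In the second, use $\sum_t\langle p_t,\hat g_t\rangle=\Phi(\hat G_T)-\sum_tD_\Phi(\hat G_t,\hat G_{t-1})$. ∎

### 2.2 Noise in Place of a Learning Rate

**Proposition 2.2.** *If Framework 1 is given the exact losses, $\hat g_t=g_t$, then every potential has $R(T)=\Omega(T)$.*

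*Proof.* If $\Phi$ is affine, then $p$ is constant and the claim is clear. Otherwise $D_\Phi(G+g,G)>0$ for some $G$ and some $g\in[-1,0]^N$, because every small vector lies in $[-1,0]^N$ modulo $\mathbf 1$. Steer the cumulative loss to $G$ modulo $\mathbf 1$, and then alternate $g$ and $-\mathbf 1-g$. Each pair of rounds adds $\langle p(G+g)-p(G),g\rangle\ge D_\Phi(G+g,G)$ to the regret. ∎

The following heuristic suggests what noise can achieve. Suppose an arm with lag $x$ is played with probability $x^{\beta-1}$. A bad arm then costs about $T^\beta$. A lagging arm's estimate gains variance $x^{1-\beta}$ per round, so the estimates of equally good arms wander about $T^{1/(1+\beta)}$ apart. This hides the state from the adversary, but it is also an error that the learner pays for. The two costs balance at $\beta=\theta$.

## 3 No-Regret Bandit Algorithms via Heavy-Tailed Smoothing

This section uses the plain estimate.

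**Definition 3.1.** For $0<a<1$, a twice continuously differentiable potential is *$a$-heavy* if $p_i(G)\asymp(1+d_i(G))^{-a}$ and it is $(1+1/a,C)$-differentially-consistent for some $C$.

Both standard kinds of smoothing give examples.

*Tsallis entropy of index $\alpha=1-1/a<0$.* Up to a constant, let $\Phi(G)=\max_{p\in\Delta_N}\{\langle p,G\rangle+\frac1\alpha\sum_ip_i^\alpha\}$. Then $p_i=(\nu-G_i)^{-a}$, where the normalizer $\nu$ is increasing in $G_i$ and satisfies $1\le\nu-\max_jG_j\le N^{1/a}$. Hence $p_i\asymp(1+d_i)^{-a}$ and $\nabla^2_{ii}\Phi\le a\,p_i^{1+1/a}$.

*Pareto perturbation.* Let the $Z_i\ge0$ be independent with $\mathbb P(Z_i>z)=(1+z)^{-a}$ and density $f$. Let $\Phi(G)=\mathbb E[\max_i(G_i+Z_i)-\max_iZ_i]$. Arm $i$ wins only if $Z_i\ge d_i$. It does win if $Z_i>1+d_i$ and every other $Z_j\le1$. Hence $p_i\asymp(1+d_i)^{-a}$. Also,
$$\nabla_{ii}^2\Phi=\mathbb E f\big(\max_{j\ne i}(G_j+Z_j)-G_i\big)\le a(1+d_i)^{-1-a}.$$

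**Theorem 3.2.** *An $a$-heavy potential with the plain estimate satisfies, for all $T\ge1$,*
$$R(T)\le\underbrace{C\,T^{1-a}}_{\text{underestimation penalty}}+\underbrace{C\,T^{(3+a)/4}}_{\text{divergence penalty}} .$$

The two terms agree at $a=1/5$.

**Corollary 3.3.** *Tsallis regularization of index $-4$ and Pareto perturbation of tail index $1/5$, each at a fixed scale, have regret $O(T^{4/5})$.*

*Proof of Theorem 3.2.* Integrating along a ray gives
$$\max_iG_i-\Phi(G)=\int_0^1\sum_ip_i(sG)\,d_i(G)\,ds. \tag{2}$$
This is at most $C\,S(G)^{1-a}$, so (1) and Jensen's inequality bound the **underestimation penalty**.

For the **divergence penalty**, let $\delta_i=|G_i-\max_{j\ne i}G_j|$. We claim that
$$p_i(1-p_i)\asymp(1+\delta_i)^{-a},\qquad \nabla^2_{ii}\Phi\le C(1+\delta_i)^{-1-a}.$$
If $d_i>0$, then $\delta_i=d_i$ and the claim follows from the definition. If $d_i=0$, use $1-p_i=\sum_{j\ne i}p_j$ and $\nabla_{ii}^2\Phi\le N\sum_{j\ne i}\nabla^2_{jj}\Phi$. The last inequality holds because the Hessian is positive semidefinite and annihilates $\mathbf 1$.

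An update of a lagging arm increases its $\delta_i$, and an update of a leading arm has bounded size. So the Hessian bound persists along the update, up to a constant. With $v_{t,i}=g_{t,i}^2(1-p_{t,i})$, Taylor's theorem gives
$$\mathbb E[D_\Phi(\hat G_t,\hat G_{t-1})\mid\mathcal F_{t-1}]\le C\sum_{i\ne j}\frac{v_{t,i}}{1+|\hat G_{t-1,i}-\hat G_{t-1,j}|}. \tag{3}$$

Fix $i\ne j$ and $r\ge1$. Put $x_t=\hat G_{t,i}-\hat G_{t,j}$ and $A_t=\mathbb E[v_{t,i}\mathbb 1\{|x_{t-1}|\le r\}]$. Let $x'_t$ come from an independent run on the same losses. The two runs have the same drift, so $z_t=x_t-x_t'$ is a martingale. This step needs the adversary to be oblivious. By (1), $\mathbb E[1/p_{t,l}]\le Ct^a$ for every arm $l$, and therefore $\mathbb E z_T^2\le CT^{1+a}$.

Let $\xi$ be the centered increment of $x$ in round $t$, and let $\psi(y)=\min(y^2,|y|)$. Given $\mathcal F_{t-1}$, the uncentered increment is $g_{t,i}/p_{t,i}\le0$ if $i_t=i$, and is nonnegative otherwise. For a conditionally independent copy $\tilde\xi$ of $\xi$, it follows that
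$$8\,\mathbb E[\psi(\xi)\mid\mathcal F_{t-1}]\ge\mathbb E[\psi(\xi-\tilde\xi)\mid\mathcal F_{t-1}]\ge2p_{t,i}(1-p_{t,i})\,\psi(g_{t,i}/p_{t,i})\ge2v_{t,i}.$$

The convex function $\phi(z)=\sqrt{r^2+z^2}-r$ satisfies $D_\phi(z+y,z)\ge c\,\psi(y)/r$ whenever $|z|\le2r$. Average out the increment of $x'$ by Jensen's inequality. The drift of $\phi(z_t)$ is then always nonnegative, and it is at least $c\,v_{t,i}/r$ when $|x_{t-1}|,|x'_{t-1}|\le r$. Since the runs are independent and $v_{t,i}\le1$,
$$\frac cr\sum_{t\le T}A_t^2\le\mathbb E\phi(z_T)\le\mathbb E|z_T|\le CT^{(1+a)/2}.$$
By Cauchy–Schwarz, $\sum_{t\le T}A_t\le C\sqrt r\,T^{(3+a)/4}$. Finally, substitute $(1+|x|)^{-1}\le2\sum_{r=1,2,4,\ldots}r^{-1}\mathbb 1\{|x|\le r\}$ in (3) and sum over $r$. ∎

## 4 The Optimal Exponent via Staircase Smoothing

**Theorem 4.1.** *For every $N\ge2$ there is a potential that, with the sign estimate, satisfies $R(T)=O(T^{\theta+\epsilon})$ for every $\epsilon>0$.*

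Comparing two runs loses a square root, so we need finer control of the noise. The sign estimate has second moment $V(p)=\sum_i1/p_i$. We build a potential for which $V$ grows like $|X|^{\theta^2}$ overall, but is nearly constant over long ranges of $|X|$. On those ranges the state spreads out at least as well as a one-dimensional random walk, whatever the adversary does.

### 4.1 The Potential

Define the *staircase* $k$ by $k(u)=1$ for $0\le u\le1$ and
$$k(u)=\min\big\{u\,e^{-\theta j^2},\ e^{\theta^2(j+1)^2}\big\}\qquad\text{for } j^2\le\log u\le(j+1)^2,\quad j=0,1,2,\ldots$$
It is continuous and nondecreasing. As a function of $\log u$, it is constant on the last $\theta$ fraction of each interval $[j^2,(j+1)^2]$. It satisfies
$$k(\lambda u)\le\lambda k(u)\quad(\lambda\ge1),\qquad u^{\theta^2}\le k(u)\le2u^{\theta^2}e^{\sqrt{\log u}}\quad(u\ge1). \tag{4}$$
The function $m(u)=\int_0^u ds/k(s)$ is concave. By (4), for $u\ge1$,
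$$m(u)\le Cu^\theta,\qquad m(u)\le(1+\log u)\,u/k(u). \tag{5}$$

Let $\eta(u)=u^\theta e^{-2\sqrt{\log u}}$. Fix $u_0>1$ so large that on $[u_0,\infty)$ the function $\eta$ is increasing, concave and at least $k$. Let $H(p)=\sum_ip_i\log(Np_i)\in[0,\log N]$. Up to an additive constant, the potential is
$$\Phi(G)=\min_{u\ge u_0}\Phi_u(G),\qquad\Phi_u(G)=\max_{p\in\Delta_N}\Big\{\langle p,G\rangle+\frac u{V(p)}-\eta(u)H(p)\Big\}-m(u).$$
Here $1/V$ is a multiple of the harmonic mean, so it is concave, and it vanishes on the boundary of $\Delta_N$. This term sets the noise level, while the entropy provides smoothness. Put
$$U(G)=\Big(\sum_i\sqrt{d_i(G)}\Big)^2\asymp|\Pi G| .$$

**Lemma 4.2.** *The function $\Phi$ is a potential. With $x=\Pi G$, the following hold.*

*(a) $V(p(G))\asymp k(|x|)$, and $V(p(G))=\big(1+O(e^{-\sqrt{\log|x|}})\big)\,k(U(x))$ as $|x|\to\infty$.*

*(b) $\max_iG_i-\Phi(G)\le C(1+|x|)^\theta$.*

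*(c) For each $\epsilon>0$, one round from $G$ has expected divergence $O((1+|x|)^{-\theta+\epsilon})$.*

*Proof.* For fixed $p$, the objective is jointly convex in $(G,u)$, so $\Phi$ is convex. The minimum over $u$ is attained because $m(u)=o(u)$. Fix $G$ and a minimizer $u$. The entropy makes the maximizing $p$ unique and interior, so $\nabla\Phi_u(G)=p$. Every subgradient of $\Phi$ at $G$ is also one of $\Phi_u$. Hence $\nabla\Phi(G)=p$.

(a) Optimality in $u$ gives $1/V\ge1/k(u)+\eta'(u)H(p)$, with equality if $u>u_0$. By (4), $\eta'(u)k(u)\le2e^{-\sqrt{\log u}}$. Thus
$$V\le k(u),\qquad\text{and}\qquad k(u)/V=1+O(e^{-\sqrt{\log u}})\ \text{ if }u>u_0. \tag{6}$$
Optimality in $p$ says that $G_i+u/(Vp_i)^2-\eta(u)\log p_i$ does not depend on $i$. A leading arm therefore has the largest probability, which is at least $1/N$. Comparing arm $i$ with a leader and using (6),
$$\Big|d_i-\frac u{(Vp_i)^2}\Big|\le\frac{N^2u}{V^2}+\eta(u)\log V\le Cu^\theta .$$
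Take square roots and sum over $i$ to get $|\sqrt U-\sqrt u|\le Cu^{\theta/2}$. Hence $u\asymp1+|x|$, and $u/U=1+O(|x|^{-\theta^2/2})$ for large $|x|$. Now (a) follows from (4) and (6).

(b) Evaluating the objective at the best vertex gives $\Phi_u(G)\ge\max_iG_i-\eta(u)\log N-m(u)$. Apply (5).

(c) By concavity of $1/V$, the objective at any $q\in\Delta_N$ is below its value at $p$ by at least $\eta(u)\,\mathrm{KL}(q\|p)$. So if $\max_i|y_i|\le\eta(u)$,
$$\Phi(G+y)-\Phi(G)\le\Phi_u(G+y)-\Phi_u(G)\le\eta(u)\log\sum_ip_ie^{y_i/\eta(u)}\le\langle p,y\rangle+\frac{\sum_ip_iy_i^2}{\eta(u)} .$$
This applies to $y=\pm e_i/p_i$, because $1/p_i\le V\le k(u)\le\eta(u)$. The expected divergence is therefore at most $N/\eta(u)$. ∎

### 4.2 Anti-Concentration Analysis

By part (c), the divergence is large only near the origin. The next lemma shows that no loss sequence can hold the state there. Its proof is in Appendix A.

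**Lemma 4.3.** *Fix $\epsilon\in(0,\theta)$. As $t\to\infty$, uniformly over loss sequences and over $r\in[t^\epsilon,t^\theta]$,*
$$\mathbb P(|X_t|\le r)\le t^{o(1)}\,(r/t^\theta)^\theta .$$

*Proof of Theorem 4.1.* By Lemma 4.2(b) and (1), the **underestimation penalty** is $O(T^\theta)$.

For the **divergence penalty**, fix a small $\epsilon>0$ and split the range of $|X_t|$ dyadically between $t^\epsilon$ and $t^\theta$. For large $t$, Lemma 4.3 gives
$$\mathbb E(1+|X_t|)^{-\theta}\le\mathbb P(|X_t|\le t^\epsilon)+t^{-\theta^2+o(1)}\le t^{-\theta^2+\epsilon}.$$
By Lemma 4.2(c) and Jensen's inequality, round $t+1$ contributes $O(t^{-\theta^2+2\epsilon})$. The sum is $O(T^{1-\theta^2+2\epsilon})=O(T^{\theta+2\epsilon})$. ∎

## 5 Lower Bounds via Wandering Estimates

A potential that stays close to the maximum rarely plays lagging arms. We show that its estimates must then wander far.

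**Theorem 5.1.** *Let $0<\beta<1$, and suppose that*
$$\max_iG_i-\Phi(G)\le C(1+S(G))^\beta\quad\text{for all }G. \tag{7}$$

*(a) With the sign estimate, $R(T)=\Omega(T^{1/(1+\beta)})$.*

*(b) The same holds with the plain estimate if $\Phi$ is $(2,C)$-differentially-consistent.*

*(c) With the plain estimate and no further assumption, $R(T)=\Omega(T^{(1-\beta)/(1+\beta)})$.*

Any potential with small regret satisfies the hypothesis.

**Lemma 5.2.** *With either estimate, $R(T)=O(T^\beta)$ implies (7).*

Since $1/(1+\theta)=\theta$, taking $\beta=\theta$ shows that Theorem 4.1 has the best exponent.

**Corollary 5.3.** *No potential has $R(T)=o(T^\theta)$ with the sign estimate. No $(2,C)$-differentially-consistent potential does with the plain estimate.*

The left side of (7) is bounded for Shannon entropy, for Tsallis entropy of index in $(0,1)$, and for noise with finite mean. By (2), it is $O(\log(2+S))$ for the log-barrier (Tsallis index $0$) and for Pareto noise of tail index $1$. Letting $\beta\to0$ shows that the range of indices in Section 3 cannot be enlarged.

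**Corollary 5.4.** *At any fixed scale and with either estimate, each of these potentials has $R(T)=T^{1-o(1)}$.*

*Proof of Lemma 5.2.* Fix $G$ and $i$, and let $n=\lceil1+S(G)\rceil$. Run the algorithm on the constant loss $e_i-\mathbf 1$. Then $\sum_{t\le n}\mathbb E(1-p_{t,i})\le R(n)$, so some $t\le n$ has $\mathbb E(1-p_{t,i})\le R(n)/n$.

Let $A=\sum_{s<t}|\langle p_s-e_i,\hat g_s\rangle|$. Each term has conditional mean at most $2(1-p_{s,i})$, so $\mathbb EA\le2R(n)$. Convexity gives $\Phi(\hat G_{t-1})\ge\hat G_{t-1,i}-A$, and then
$$\Phi(G)\ge\Phi(\hat G_{t-1})+\langle p_t,G-\hat G_{t-1}\rangle\ge G_i-A-(1-p_{t,i})\big(S(G)+S(\hat G_{t-1})\big).$$
By Markov's inequality and (1), some outcome has $A\le8R(n)$, $1-p_{t,i}\le4R(n)/n$ and $S(\hat G_{t-1})\le4Nn$. Hence $G_i-\Phi(G)\le CR(n)$. ∎

*Proof of Theorem 5.1.* Convexity gives $\langle p(G),G\rangle\ge\Phi(G)$, so $\sum_ip_id_i\le C(1+S)^\beta$. This has two consequences.

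- (i) An arm with the largest lag has $p_i\le C(1+S)^{\beta-1}$.
- (ii) There is $S_*$ such that, whenever $S\ge S_*$, the arms with $d_i\ge S/2$ have total probability at most $1/2$.

Let $T$ be large. In cases (a) and (b), put $\delta=0$. In case (c), put $\delta=\sqrt{(1+R(3T))/T}$, and assume $\delta\le1/2$, since otherwise we are done. Run the algorithm on the constant loss $g^0$, where $g^0=0$ for the sign estimate and $g^0=\delta e_1-\mathbf 1$ for the plain estimate. In all cases $|Y_t|\ge1/2$.

Write $S_t=S(\hat G_t)$ and $r_0=1+R(3T)+\delta T$. All three claims follow once we prove
$$T\le Cr_0^{1+\beta}. \tag{8}$$

**Step 1: small regret forces a small spread.** Fix $t\le2T$ and an arm $i$. Follow $t$ rounds of $g^0$ by $T$ rounds of $e_i-\mathbf 1$. The regret against $i$ is at least $-\delta t$ in the first phase, and it is nonnegative in the second.

Suppose $i$ has the largest lag at time $t$ and $S_t\ge2S_*$. Let $n=\min(T,\lfloor S_t/(8N)\rfloor)$. By (1), with conditional probability at least $1/2$, the next $n$ updates have total spread at most $S_t/4$. In that case (ii) gives $p_i\le1/2$ in all these rounds. So the conditional expected regret of the second phase is at least $n/4$. Summing over $i$ gives
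$$\mathbb E\min(S_t,T)\le Cr_0\qquad(t\le2T).$$

Return to the constant loss $g^0$. Let $\tau$ be the first $t$ with $S_t\ge T$, or $T$ if that is earlier. If $S_\tau\ge T$, then by (1), with conditional probability at least $1/2$, the spread stays at least $T/2$ for $\lfloor T/(4N)\rfloor$ more rounds. Summing the last display over $t\le2T$ therefore gives $T\,\mathbb P(S_\tau\ge T)\le Cr_0$. Hence
$$\mathbb E\min(S_{t\wedge\tau},T)\le Cr_0\qquad(t\le T). \tag{9}$$
Let $r\ge2$ be a sufficiently large constant multiple of $r_0$. If $r>T$, then (8) holds. Otherwise Markov's inequality gives
$$\mathbb P(t<\tau,\ |X_t|\le r/2)\ge1/2\qquad(t<T). \tag{10}$$

**Step 2: capping large jumps.** Let $K\ge4$ be a large constant, and put
$$J_{t,i}=\min(1/p_{t,i},KT),\qquad\bar G_t=\sum_{s\le t}Y_sJ_{s,i_s}e_{i_s},\qquad b_{t,i}=1-p_{t,i}J_{t,i}.$$
Let $B=\mathbb E\sum_{t\le\tau}\sum_ib_{t,i}$. If the cap is active for the arm played, the true update takes the spread from below $T$ to above $T$. So $\bar G_t=\hat G_t$ for $t<\tau$, and $S(\bar G_\tau)\le C\min(S_\tau,T)$. By (9),
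$$\mathbb E\,S(\bar G_\tau)\le Cr. \tag{11}$$
The conditional mean of $\Pi(\bar G_t-\bar G_{t-1})$ has norm at most $\delta+\sum_ib_{t,i}$.

**Step 3: noise pushes the state outward.** Let $\phi(x)=\int_0^{|x|}\min(1,s/r)^\beta\,ds$. This function is convex and 1-Lipschitz. On the ball of radius $s\le r$, it is $\beta r^{-\beta}s^{\beta-1}$-strongly convex.

Suppose $x=X_{t-1}$ has $|x|\le r/2$, and let $i$ have the largest lag. By (i), a capped update of arm $i$ has size at least $\ell=c(1+|x|)^{1-\beta}$, and we may take $\ell\le r/2$. For $v=\pm\Pi e_i$, strong convexity gives $D_\phi(x+\ell v,x)\ge c\,\ell\,r^{-\beta}$. The ratio $D_\phi(x+sv,x)/s$ is nondecreasing in $s>0$. So the capped step has expected $\phi$-divergence at least
$$c\,p_{t,i}J_{t,i}\,r^{-\beta}=c(1-b_{t,i})\,r^{-\beta}.$$
For $t\le\tau$, the drift of $\phi(\Pi\bar G_t)$ is thus at least $cr^{-\beta}\mathbb 1\{|X_{t-1}|\le r/2\}-\delta-C\sum_ib_{t,i}$. Summing and using (10) and (11), we get
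$$Tr^{-\beta}\le C(r+B).$$

**Step 4: the cap has little effect.** To obtain (8), it remains to show $B\le Cr$.

(a) The convex function $\Psi(G)=\Phi(G)-\frac1N\sum_iG_i$ is at most $S(G)$. For $t\le\tau$, the drift of $\Psi(\bar G_t)$ is at least
$$\tfrac12\sum_i(1-b_{t,i})\big(p_{t,i}-\tfrac1N\big)=\tfrac12\sum_ib_{t,i}\big(\tfrac1N-p_{t,i}\big)\ge\frac1{4N}\sum_ib_{t,i},$$
because $b_{t,i}>0$ forces $p_{t,i}<1/(KT)$. Now apply (11).

(b) Differential consistency makes $1/p_i$ Lipschitz in $G_i$. By (ii), raising $G_i$ by $2S+S_*$ leads to a point where $p_i\ge1/2$. Hence $1/p_i\le C(1+S)$ everywhere, and $B=0$ if $K$ is large.

(c) We have $b_{t,1}\le1-p_{t,1}$, and the expected regret on $g^0$ is $\delta\sum_t\mathbb E(1-p_{t,1})$. So $\mathbb E\sum_{t\le\tau}b_{t,1}\le R(T)/\delta\le\delta T$. For $j\ne1$, the drift of $\bar G_{t,j}-\bar G_{t,1}$ is at least $b_{t,j}-b_{t,1}-\delta$. Now apply (11). ∎

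Every $a$-heavy potential is $(2,C)$-differentially-consistent. For the plain estimate, the best exponent among $(2,C)$-differentially-consistent potentials therefore lies in $[\theta,4/5]$. The argument of Section 4 does not close this gap, because with the plain estimate the adversary can vary the noise level arm by arm. We expect the consistency assumption in the lower bound to be unnecessary.

**Conjecture 5.5.** *With the plain estimate, no potential has $R(T)=o(T^\theta)$.*

## A Proof of the Anti-Concentration Bound (Lemma 4.3)

To end near the origin, the state must pass through a sequence of shrinking balls around a deterministic path. We bound the probability of each passage at the scales where $k$ is flat. The comparison with a Gaussian kernel follows Lindeberg's classical method; see Armstrong and Zeitouni (2016) for related comparison arguments for controlled martingales.

Throughout, $t$ is large in terms of $N$ and $\epsilon$, and
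$$L=\log^2t,\qquad\Lambda=\exp\big((\log t)^{1/4}\big).$$
Thus $L=\Lambda^{o(1)}$ and $\Lambda=t^{o(1)}$.

### A.1 Time scales

For $n\le t$, let $y_n=\Pi(G_n-G_t)$. This path is deterministic, and $|y_n|\le C(t-n)$. The process $M_n=X_n-y_n$ is a martingale with $M_t=X_t$. Put $\xi_n=M_{n+1}-M_n$ and
$$q_n=\mathbb E[|\xi_n|^2\mid\mathcal F_n]=(1-\tfrac1N)V(p_{n+1})-|\Pi g_{n+1}|^2 .$$
Since $V\ge N^2$ and $|\Pi g_{n+1}|^2\le N/4$, Lemma 4.2(a) gives
$$|\xi_n|\le Ck(|X_n|),\qquad q_n\asymp k(|X_n|). \tag{12}$$
For large $|X_n|$, it also gives
$$q_n=\big(1+O(e^{-\sqrt{\log|X_n|}})\big)(1-\tfrac1N)\,k(U(X_n)). \tag{13}$$

For $t^\epsilon\le\rho<t^\theta$, define
$$W_\rho(s)=\sum_{s\le n<t}k(|y_n|+\rho),\qquad s(\rho)=\min\{s\ge0:W_\rho(s)\le\rho^2\}.$$
Since $W_\rho(0)\ge t\rho^{\theta^2}>\rho^2$, we have $s(\rho)\ge1$. Also $t-s(\rho)\le\rho^2/k(\rho)$. For $n\ge s(\rho)-1$, this gives $|y_n|\le C\rho^2$. As $2\theta^2<0.77$, (4) then gives $k(|y_n|+\rho)\le\rho^{0.77}$. Consequently
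$$\rho^2/2\le W_\rho(s(\rho))\le\rho^2. \tag{14}$$
By (4) and (12),
$$|\xi_n|,\ q_n\le C(1+|M_n|/\rho)\,k(|y_n|+\rho). \tag{15}$$
In particular, $|\xi_n|\le\rho^{4/5}$ whenever $n\ge s(\rho)$ and $|M_n|\le L\rho$. Finally, $W_{\Lambda\rho}\le\Lambda W_\rho$ by (4), so $s(\Lambda\rho)\le s(\rho)$.

### A.2 Localization

Let $E_\rho$ be the event that $|M_n|\le L\rho$ for all $n\in[s(\rho),t]$.

**Lemma A.1.** $\mathbb P(\{|M_t|\le\rho\}\setminus E_\rho)\le te^{-cL}$.

*Proof.* On this event, let $n-1\ge s(\rho)$ be the last time before $t$ at which $|M|>L\rho$. By (15), $|\xi_{n-1}|\le|M_{n-1}|/2$, so $|M_n|\ge L\rho/2$. From time $n$ to time $t$, the martingale stays in the ball of radius $L\rho$ and moves at least $L\rho/4$ in the direction $-M_n/|M_n|$.

Now fix a deterministic $n$ and condition on $\mathcal F_n$. Take the component of $M$ in this direction, stopped when $M$ leaves the ball. By (14) and (15), its increments are at most $J=\rho$ in size, and its total conditional variance is at most $v=CL\rho^2$. Freedman's (1975) inequality bounds the probability of an increase of $x$ by $\exp(-x^2/(2v+2Jx))$. Take $x=L\rho/4$ and sum over $n$. ∎

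### A.3 One flat scale

Call $\rho$ *flat* if $k$ is constant on $[\rho\Lambda^{-11},\rho\Lambda^{11}]$. Fix a flat $\rho\in[\Lambda t^\epsilon,t^\theta)$, and put $s_0=s(\rho)$ and $s_1=s(\rho/\Lambda)$. Say that the run is *alive* at time $n\ge s_0$ if $|M_{n'}|\le L\rho$ for all $n'\in[s_0,n]$.

**Lemma A.2.** $\mathbb P\big(\text{alive at }s_1,\ |M_{s_1}|\le L\rho/\Lambda\ \big|\ \mathcal F_{s_0}\big)\le CL/\Lambda$.

*Proof.* Condition on $\mathcal F_{s_0}$ and assume the run is alive at $s_0$. All sums below are over $s_0\le n<s_1$. Let $\rho_*=\rho\Lambda^{-10}$, and call $\{|X|<\rho_*\}$ the *core*.

**Step 1: little time is spent in the core.** Let $\pi_n$ be the probability of being alive and in the core at time $n$. Take two independent continuations from time $s_0$, and stop when either ceases to be alive or at time $s_1$. The difference $X_n-X_n'=M_n-M_n'$ is a martingale. It starts at $0$ and has norm at most $4L\rho$ when stopped.

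For a large constant $C_1$, let
$$\phi(z)=\int_0^{|z|}m\big(\min(s,C_1\rho_*)\big)\,ds .$$
This function is convex, and its Hessian is at least $I/k(|z|)$ for $|z|<C_1\rho_*$. By (5) and flatness, its Lipschitz constant is at most $CL\rho_*/k(\rho)$.

Suppose both runs are in the core, and let $\sigma=1+|X_n|+|X_n'|$. By (12), the difference has norm at most $C\sigma<C_1\rho_*$ both before and after the step. The drift of $\phi(X_n-X'_n)$ is then at least $(q_n+q'_n)/(2k(C\sigma))\ge c$. In all other cases the drift is nonnegative. By independence,
$$c\sum_n\pi_n^2\le4L\rho\cdot CL\rho_*/k(\rho).$$
There are at most $\rho^2/k(\rho)$ terms, so Cauchy–Schwarz gives
$$\sum_n\pi_n\le CL\Lambda^{-5}\rho^2/k(\rho). \tag{16}$$

**Step 2: the variance is almost deterministic.** Define the deterministic numbers
$$\bar q_n=(1-\tfrac1N)\,k\big(\max(U(y_n),\rho)\big)\asymp k(|y_n|+\rho).$$
Since $W_\rho(s_1)\le\Lambda W_{\rho/\Lambda}(s_1)\le\rho^2/\Lambda$, (14) gives $\sum_n\bar q_n\asymp\rho^2$.

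Suppose the run is alive and outside the core at time $n$. Then $|X_n|\ge t^{\epsilon/2}$, so the relative error in (13) is $O(\Lambda^{-4})$. There are two cases.

- If $|y_n|\le\rho\Lambda^{10}$, then $U(X_n)$ and $\max(U(y_n),\rho)$ both lie in the interval where $k$ is constant.
- If $|y_n|>\rho\Lambda^{10}$, then $|\sqrt{U(X_n)}-\sqrt{U(y_n)}|\le C\sqrt{|M_n|}\le C\sqrt{L\rho}$. So $U(X_n)/U(y_n)=1+O(\Lambda^{-4})$, and by (4) the same holds for the ratio of their $k$-values.

In both cases $q_n=(1+O(\Lambda^{-4}))\bar q_n$. If instead the run is alive and in the core, then $|y_n|\le2L\rho$, so $q_n,\bar q_n\le Ck(\rho)$. With (16), we obtain
$$\sum_n\mathbb E\big[|q_n-\bar q_n|\,\mathbb 1\{\text{alive at }n\}\big]\le C\Lambda^{-4}\rho^2. \tag{17}$$

**Step 3: Gaussian comparison.** Put $w=L\rho/\Lambda$. For $v\ge w^2$, let
$$f(z,v)=w\,v^{-1/2}e^{-|z|^2/(2v)} .$$
For every vector $\xi$,
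$$\tfrac12\,\xi^\top\nabla_z^2f\,\xi=\tfrac12f\cdot\Big(\frac{\langle z,\xi\rangle^2}{v^2}-\frac{|\xi|^2}v\Big)\le|\xi|^2\,\partial_vf .$$
Moreover $|\partial_vf|\le Cw^{-2}$, $\|\nabla_z^3f\|\le Cw^{-3}$ and $|\partial_v^2f|\le Cw^{-4}$.

Let $v_n=w^2+\bar q_n+\dots+\bar q_{s_1-1}$, so that $v_{s_1}=w^2$. When the run is alive at $n$, Taylor expansion around $(M_n,v_{n+1})$ gives
$$\mathbb E[f(M_{n+1},v_{n+1})\mid\mathcal F_n]-f(M_n,v_n)\le C\Big(\frac{|q_n-\bar q_n|}{w^2}+\frac{\rho^{4/5}q_n}{w^3}+\frac{\bar q_n^{\,2}}{w^4}\Big).$$
By (17), these errors have total expectation at most $C(\Lambda^{-2}+\Lambda^4\rho^{-1/5})\le C\Lambda^{-2}$. Since $f\ge0$,
$$\mathbb E\big[f(M_{s_1},w^2)\,\mathbb 1\{\text{alive at }s_1\}\big]\le\frac w{\sqrt{v_{s_0}}}+C\Lambda^{-2}\le\frac{CL}\Lambda .$$
The lemma follows because $f(z,w^2)\ge e^{-1/2}$ for $|z|\le w$. ∎

### A.4 Combining the scales

We may assume $r<t^\theta$. Consider the scales $\rho_j=r\Lambda^j<t^\theta$ for $j\ge0$. By Lemma A.1, outside an event of probability at most $1/t$, the event $|X_t|\le r$ implies every $E_{\rho_j}$.

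If $j\ge1$ and $\rho_j$ is flat, then $E_{\rho_j}\cap E_{\rho_{j-1}}$ implies the event in Lemma A.2. That event is determined by time $s(\rho_{j-1})$, and it has conditional probability at most $CL/\Lambda$ given $\mathcal F_{s(\rho_j)}$. If $F$ is the number of such $j$, successive conditioning gives
$$\mathbb P(|X_t|\le r)\le(CL/\Lambda)^F+1/t .$$

Within $\log r\le\log u\le\theta\log t$, the staircase is constant on $O(\sqrt{\log t})$ intervals of total logarithmic length at least $\theta\log(t^\theta/r)-O(\sqrt{\log t})$. In each of these intervals, all but a bounded number of the $\rho_j$ are flat. Therefore
$$F\log\Lambda\ge\theta\log(t^\theta/r)-O\big((\log t)^{3/4}\big).$$
Since $CL=\Lambda^{o(1)}$, we conclude that $\mathbb P(|X_t|\le r)\le t^{o(1)}(r/t^\theta)^\theta$. ∎
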